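# The Price of the Hole: Region Counts for Piecewise-Affine Lyapunov Certificates near Non-Hyperbolic Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Region-based verifiers for ReLU Lyapunov functions skip a hole of radius $h$ around the equilibrium. We ask how the least number $M(h)$ of convex regions in a certificate grows as $h\to0$, for a fixed asymptotically stable analytic system on a small fixed box. For planar systems with non-nilpotent Jacobian, $M(h)$ has order $1$, $\log\log(1/h)$, $\log(1/h)$, or $h^{-\alpha}$ with $\alpha$ rational, and all four laws occur. We compute $\alpha$ whenever the two eigenvalues are nonzero and imaginary; its generic value there is $5/2$. In every dimension $p\ge2$, we determine the worst-case order for a simple zero eigenvalue and for a nondegenerate Hopf point, with all other modes stable. Finally, for polynomial systems with rational coefficients in any dimension, $M(h)$ is either bounded or at least of order $\log\log(1/h)$. The lower bounds hold for networks of any width, depth, and weights.

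## I. Introduction

A ReLU network computes a continuous piecewise-affine (CPA) function, so its Lyapunov conditions can be checked one polytope at a time. The Hyperlyve verifier [1], [2] does this for exact nonlinear dynamics. Like earlier tools [3], it omits a small neighborhood $\|\mathbf x\|_\infty<h$ of the equilibrium. Yarbrough et al. [1] attribute this hole to floating-point tolerances and reduce it to $h=10^{-6}$. Their assumptions allow non-hyperbolic equilibria, which raises a question: what does a smaller hole cost, even in exact arithmetic?

Existing converse theorems do not determine this cost. A smooth exponentially stable system has a CPA Lyapunov function with no hole [4]. Asymptotic stability gives one outside any prescribed hole [5]. Obstructions near degenerate equilibria [6], [7] concern certificates without a hole.

Known lower bounds on size vary the system instead of the hole. An invariant polygon for a linear focus needs a number of sides inversely proportional to the damping [8]. There are also hard families of switched systems [9] and of polynomial systems [10]. To our knowledge, no sharp unbounded rate in $h$ was known for any fixed system.

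Our main observation is that, along a slow curve, the inward reach of one triangular region is described by a Puiseux series. The number of regions is comparable to the number of iterations of this series needed to reach the hole. Only four growth laws can result. A focus is handled separately, by counting incidences between regions and level curves.

We borrow three ideas: chord–tangent triangles from convex approximation [11], composite Lyapunov functions from center manifold theory [12], and the polygon count for a linear focus [8].

*Contributions.* The first three results concern asymptotically stable equilibria of analytic systems.

- **Four growth laws:** For planar systems with non-nilpotent Jacobian, we prove matching upper and lower bounds, of one of four types (Theorem 1 and Corollary 1).
- **The exponent of a weak focus:** For planar systems with eigenvalues $\pm i\omega\neq0$, we compute the exponent from two integers (Theorem 2).
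- **Worst cases in every dimension:** With all other modes stable, a cubic pitchfork costs $O(\log(1/h))$ regions and a nondegenerate Hopf point costs $O(h^{-5/2})$. Both orders are attained (Theorem 3).
- **A gap theorem:** For polynomial systems with rational coefficients, no unbounded growth is slower than $\log\log(1/h)$ (Theorem 4).

Section II states the problem. Sections III and IV treat the two planar critical cases. Section V treats higher dimensions, and Section VI concludes.

### A. Notation

Let $\sigma(t)=\max(0,t)$. The letters $c,C$ denote positive constants, independent of $h$, that may change between occurrences. We write $A\asymp B$ when $cB\le A\le CB$. Estimates of $M(h)$ are for $h\to0$, and their constants may depend on the system and the domain.

## II. Problem Statement and Solution Overview

### A. Problem Statement

Consider $\dot{\mathbf x}=f(\mathbf x)$ on $\mathcal B=[-\rho,\rho]^p$. The following assumption holds everywhere except in Section V-B.

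**Assumption 1.** The field $f$ is real analytic, the origin is an asymptotically stable equilibrium, and $\rho>0$ is fixed and sufficiently small in terms of $f$.

**Definition 1 (Certificate).** Let $\mathcal B$ be tiled by closed, full-dimensional convex polytopes with disjoint interiors, called *regions*. A continuous function $V$, affine on each region, is an *$h$-certificate* if:

1. $V(0)=0$ and $V>0$ elsewhere on $\mathcal B$.
2. $\nabla V|_{\mathcal R}\cdot f(\mathbf x)<0$ for every region $\mathcal R$ and every $\mathbf x\in\mathcal R$ with $\|\mathbf x\|_\infty\ge h$.

When the inequality in Condition 2 holds for $\mathcal R$, we say that $V$ *decreases on $\mathcal R$*. Let $M(h)$ be the least number of regions in an $h$-certificate.

**Problem 1.** Determine the order of $M(h)$ as $h\to0$.

The activation regions of a ReLU network form such a tiling, so lower bounds on $M(h)$ apply to every architecture. Conversely, every CPA function is computed by a ReLU network [13]. Our upper bounds count convex regions, and a representing network may subdivide them further.

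Restricting a certificate to a smaller polytope adds no regions, and a linear change of coordinates distorts the hole by a bounded factor. We may therefore change linear coordinates and rescale time freely.

**Motivating Example.** Proposition 3 and Theorem 2 give the following orders.

| $\dot x$ | $\dot y$ | Order of $M(h)$ |
|---|---|---|
| $-xy-x^3$ | $-y+x^2$ | $1$ |
| $y^2-x^3$ | $-y+x^2$ | $\log\log(1/h)$ |
| $xy-2x^3$ | $-y+x^2$ | $\log(1/h)$ |
| $xy-x^3-x^5$ | $-y+x^2$ | $h^{-2/3}$ |
| $-y-x(x^2+y^2)$ | $x-y(x^2+y^2)$ | $h^{-2}$ |
| $-y$ | $x+x^2-y^3$ | $h^{-5/2}$ |

The first three systems all reduce to $\dot x=-cx^3+O(x^4)$ on a center manifold. The decay rate therefore does not determine the cost.

### B. Preliminaries

**Lemma 1 (Gluing).** Let $W$ and $\pi$ be CPA on a common tiling with $n$ regions. Suppose each region is either *inner*, meaning that $\pi\le0$ and $W$ decreases on it, or *outer*, meaning that $\pi\ge0$ and $\pi$ decreases on it. Then $M(h)\le4pn$.

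*Proof.* By compactness, $W_1=W+A\sigma(\pi)$ decreases on every region when $A$ is large. Add a constant to make $W_1$ positive, and choose $K$ with $Kh>\max W_1$. Then $\min\{W_1,K\|\mathbf x\|_\infty\}$ is an $h$-certificate. It splits each region into at most $4p$ pieces. ∎

Taking $\pi=0$ shows that Condition 1 costs only a constant factor.

**Lemma 2.** If $n$ convex polygons tile a square, their numbers of edges sum to at most $10n$.

*Proof.* Join two polygons when they share a segment. This graph is simple and planar, so its degrees sum to at most $6n$. Distinct interior edges of a polygon have distinct neighbors. At most four edges of each polygon lie on the boundary of the square. ∎

## III. A Zero Eigenvalue in the Plane

Let $f=(P,Q)$ with $Df(0)=\operatorname{diag}(0,-1)$. The nullcline $Q=0$ is an analytic graph $y=\gamma(x)=O(x^2)$. With $\eta=y-\gamma(x)$, write

$$P=-\mu(x)+\eta\tilde P,\qquad Q=-\eta\tilde Q,\qquad \tilde P(0)=0,\quad \tilde Q(0)=1.$$

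Asymptotic stability means that $\mu$ vanishes to a finite odd order $m\ge3$, with positive leading coefficient [14, Thm. 2.19]. After rescaling $x$, we have near the origin

$$1\le \mu(x)/x^m\le2,\qquad |\tilde P|\le\tfrac18,\qquad \tfrac12\le\tilde Q\le2.\tag{1}$$

If $\gamma\equiv0$, then $|x|+|y|$ is a certificate for every $h$. Assume from now on that $\gamma\not\equiv0$.

We work in $x>0$; the other half is handled by reflection. Reflecting $y$ if necessary, we have $\gamma(x)\sim cx^q$ with $c>0$ and $q\ge2$. On a small interval $(0,v_0]$,

$$0<\gamma'(x)\le C_0x^{q-1},\qquad \gamma''(x)\ge cx^{q-2}.\tag{2}$$

### A. The Reach of One Region

For $0<u<v\le v_0$, let $T(u,v)$ be the closed triangle bounded by the chord of $\gamma$ over $[u,v]$ and the tangents at $u$ and $v$. By convexity, shrinking the interval shrinks the triangle.

**Definition 2.** The interval $[u,v]$ is *admissible* if some vector $g$ satisfies $g\cdot f<0$ on $T(u,v)$. The *reach* is
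$$\varphi(v)=\inf\{u\in(0,v):[u,v]\text{ is admissible}\}.$$

Since $f=(-\mu,0)$ on the nullcline, we may normalize $g=(1,a)$. We may also take $|a|\le\frac12$. Indeed, suppose $a>\frac12$ works. Then $P+Q/2<0$ where $\eta\ge0$ by (1), and $P+Q/2<P+aQ<0$ where $\eta<0$. The case $a<-\frac12$ is symmetric.

**Lemma 3.** We have $v-\varphi(v)\ge cv^{m/3}$. As $v\to0$, exactly one of the following types occurs, with $\alpha$ and $\beta$ rational. The last column defines a function $G$.

| Type | Reach | $G(h)$ |
|---|---|---|
| I | $\varphi\equiv0$ | $1$ |
| II | $\varphi(v)\sim cv^\beta$, $\beta>1$ | $\log\log(1/h)$ |
| III | $\varphi(v)\sim cv$, $0<c<1$ | $\log(1/h)$ |
| IV | $v-\varphi(v)\sim cv^{1+\alpha}$, $0<\alpha\le m/3-1$ | $h^{-\alpha}$ |

In types II–IV, after shrinking $v_0$, there are constants $\lambda_1,\lambda_2>0$ such that

$$G(u)-G(v)\le\lambda_1\ \Longrightarrow\ [u,v]\text{ admissible}\ \Longrightarrow\ G(u)-G(v)\le\lambda_2.\tag{3}$$

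*Proof.* Put $\Theta=\tilde P/\tilde Q$, so that

$$P+aQ=-\mu+\eta\tilde Q\,(\Theta-a).\tag{4}$$

Let $l\le v/2$. The triangle $T(v-l,v)$ has diameter $O(l)$, and $|\eta|\le Cl^2$ on it. With $a=\Theta(v,\gamma(v))$, expression (4) is at most $-(v/2)^m+Cl^3$. This proves the first claim.

The function $\varphi$ is first-order definable from polynomials and analytic functions restricted to compact boxes. Every such function of one variable has a convergent Puiseux expansion at $0^+$ [15]. Since $0\le\varphi(v)\le v-cv^{m/3}$, the four types are exhaustive.

In types II, III, and IV, the difference $G(\varphi(v))-G(v)$ tends to $\log\beta$, $\log(1/c)$, and $\alpha c$, respectively. Intervals with $u>\varphi(v)$ are admissible, and those with $u<\varphi(v)$ are not. This gives (3). ∎

### B. Lower Bound

**Proposition 1.** $M(h)\ge cG(h)$.

*Proof.* Type I is trivial. Otherwise, take a certificate with $n$ regions and extend its edges to at most $10n$ lines. For each nonvertical line $y=\ell(x)$, mark the zeros and critical points of $\gamma-\ell$ in $[h,\rho]$. By strict convexity, there are at most three. For a vertical line, mark its abscissa.

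Suppose $[u,v]\subset(h,\rho)$ contains no mark. A line above $\gamma$ on $[u,v]$ is strictly above the chord. If a line is below $\gamma$, then $\gamma-\ell$ is monotone on $[u,v]$. The tangent at the endpoint where $\gamma-\ell$ is smallest therefore stays strictly above the line on $[u,v]$.

Thus $T(u,v)$ meets none of the lines. It lies in the interior of one region, so $[u,v]$ is admissible. By (3),
$$G(h)-G(\rho)\le\lambda_2(30n+1).\qquad∎$$

### C. Upper Bound

We now join the vectors of overlapping admissible intervals inside a polygonal tube.

**Proposition 2.** On $\mathcal B\cap\{x\ge0\}$ there are functions $W,\pi$ as in Lemma 1, with $O(G(h))$ regions, such that $W(0,y)=0$ and $\pi(0,y)=|y|$.

*Proof. Step 1: Knots.* We choose $v_0\ge x_0>x_1=\rho>\dots>x_{n+1}>0$, with $x_n<h$ and $n=O(G(h))$, such that:

- (K1) $x_j-x_{j+1}\ge x_j^{m/2}$ for $0\le j\le n$.
- (K2) $x_{j-1}^{q-1}\le x_j^{q-2}$ for $1\le j<n$.
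- (K3) $[x_{j+2},x_{j-1}]$ is admissible for $1\le j<n$.

In type I, use $2\rho,\rho,h/2,h/4$. In the other types, put
$$G(x_j)=G(\rho)+(j-1)\delta,\qquad \delta=\min\{\lambda_1/3,\ \log(1+1/q)\},$$
and let $n$ be the first index with $x_n<h$. Then (K3) follows from (3). In each of these types, $x_j-x_{j+1}\ge cx_j^{m/3}$ and $x_j\ge x_{j-1}^{1+1/q}$ for small $\rho$. These inequalities give (K1) and (K2).

*Step 2: The tube.* Put $w_j=12C_0x_{j-1}^{q-1}x_j^m$. For $1\le j<n$, define two functions on the slab $x_{j+1}\le x\le x_j$. Let $L$ be the maximum of the tangents to $\gamma$ at the endpoints. Let $U$ be affine, with $U(x_i)=\gamma(x_i)+w_i$ for $i=j,j+1$. Set
$$\pi=\max\{y-U(x),\,L(x)-y\}.$$

By (2), (K1), and (K2), the slope $s$ of $U$ satisfies
$$0\le s\le C_0x_j^{q-1}+12C_0x_j^{q-2+m/2}\le2C_0x_j^{q-1}.$$
In particular, all slopes of $L$ and $U$ lie in $[0,\frac12]$.

The concave function $U-\gamma-6sx^m$ is nonnegative at both endpoints, and hence on the slab. Where $y\ge U$, we therefore have $\eta>0$ and
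$$\nabla\pi\cdot f=Q-sP\le-\eta/2+2sx^m+\eta/8\le-\eta/24<0.$$
Where $y\le L$, we have $\eta\le0$ and
$$\nabla\pi\cdot f=L'P-Q\le-L'x^m-3|\eta|/8<0.$$

Next, we claim that the tube over this slab lies in $T(x_{j+2},x_{j-1})$. Only the upper boundary needs checking. By (2), a second divided difference of $\gamma$ with largest node $v$ is at least $cv^{q-2}$. Hence, at $x_i$, the chord over $[x_{i+1},x_{i-1}]$ exceeds $\gamma$ by at least
$$c(x_i-x_{i+1})(x_{i-1}-x_i)x_{i-1}^{q-2}\ \ge\ cx_{i-1}^{q-1}x_i^{m-1}\ \ge\ w_i.$$
Applying this for $i=j,j+1$ proves the claim.

*Step 3: Decrease in the tube.* Let $(1,a_j)$, with $|a_j|\le\frac12$, witness (K3). On the slab, define
$$W=\Lambda(x)+a_j\,\sigma\bigl(\min\{y-L(x),\ x-x_{j+1},\ x_j-x\}\bigr),$$
where $\Lambda$ is continuous, $\Lambda(x_n)=0$, and $\Lambda'=1+a_jL'$. The second term vanishes at both ends of the slab, so $W$ is continuous.

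Consider the part of the tube where the minimum equals $y-L$. There $\nabla W=(1,a_j)$, so $W$ decreases by Step 2.

In the rest of the tube, $\nabla W$ is a positive multiple of $(1,0)$. For one endpoint $x_i$,
$$|x-x_i|\le y-L\le U-L\le w_i+|x-x_i|/2.$$
Thus $|x-x_i|$ and $|\eta|$ are at most $2w_i$. Since $w_i/x_i^m$ is small,
$$P\le-(x_i-2w_i)^m+w_i/4<0,$$
and $W$ decreases there too.

*Step 4: The central slab.* On $0\le x\le x_n$, put $W=0$ and interpolate $L$ and $U$ linearly to $0$. This part of the tube lies in the hole. A point of this slab outside the hole has $|y|\ge h$, so $|\eta|\ge h/2$. By (1), $|P|<|Q|$ and $Q$ has the sign of $-y$. Hence $\pi$ decreases.

Every slab contributes a bounded number of regions. ∎

**Theorem 1.** Under Assumption 1, suppose $p=2$ and $Df(0)$ has one zero and one negative eigenvalue. If $\gamma\equiv0$, then $M(h)\asymp1$. Otherwise,
$$M(h)\asymp\max\{G_+(h),G_-(h)\},$$
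where $G_\pm$ are the functions of Lemma 3 for the half-planes $\pm x>0$.

*Proof.* Apply Proposition 1 to each half. The two constructions from Proposition 2 agree on $x=0$, so Lemma 1 gives the upper bound. ∎

### D. Explicit Cases

Let $P_{ij}$ and $Q_{ij}$ be the Taylor coefficients of $x^iy^j$. Then $P_{20}=0$, and $m=3$ exactly when $P_{11}Q_{20}+P_{30}<0$.

**Proposition 3.** In the setting of Theorem 1, suppose $Q_{20}\ne0$.

1. If $P_{11}Q_{20}<0$ and $P_{30}<0$, then $M(h)\asymp1$.
2. If $m=3$, $P_{11}=0$, and $P_{02}\ne0$, then $M(h)\asymp\log\log(1/h)$.
3. If $m=3$ and either $P_{11}Q_{20}>0$ or $P_{30}>0$, then $M(h)\asymp\log(1/h)$.
4. If $m\ge5$ and $P_{11}\ne0$, then $M(h)\asymp h^{1-m/3}$.

*Proof.* We may assume $Q_{20}>0$. Reflection in $x$ changes the sign of $P_{02}$ and preserves $P_{11},P_{30},Q_{20}$. On $T(u,v)$ we have $0\le y\le sx$, where $s=\gamma(v)/v=O(v)$.

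1) On this sector, $P=xy(P_{11}+O(v))+x^3(P_{30}+O(v))<0$. Taking $a=0$ shows that both halves have type I.

2) Here $P=x^3(P_{30}+O(v))+O(v^2x^2)$, so $\varphi(v)\le Cv^2$ on both halves. Consider the half with $P_{02}>0$, and suppose $\varphi(v)=0$. Letting $u\to0$ gives a limiting $a$ with $P+aQ\le0$ on the sector near the origin. The ray $y=0$ forces $a\le0$. On the ray $y=sx$, however, $P>0$ and $Q<0$ for small $x$. This is a contradiction, so this half has type II.

3) Type IV is impossible when $m=3$. In types I and II, there are admissible intervals with $v\to0$ and $u/v\to0$. Substitute $x=vX$, $y=v^2Y$, $a=vA$, and divide $P+aQ<0$ by $v^3$.

The triangles converge to the one with vertices $(0,0)$, $(\frac12,0)$, $(1,Q_{20})$. The function $Q_{20}X^2-Y$ takes both signs in its interior, so $A$ remains bounded. Along a subsequence we obtain
$$P_{11}XY+P_{30}X^3+A(Q_{20}X^2-Y)\le0$$
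on the limiting triangle. Near the origin, the edge $Y=0$ forces $A\le0$, and the edge $Y=Q_{20}X$ forces $A\ge0$. With $A=0$, the same edges force $P_{30}\le0$ and $P_{11}\le0$. This contradicts the hypothesis, leaving type III.

4) Let $[v-l,v]$ be admissible, with $l\le v/2$. Its triangle contains $(x,\gamma(x)\pm cl^2)$ for $x$ in the middle half of the interval. By (4),
$$|\Theta(x,\gamma(x))-a|\le C(v^m/l^2+l^2).$$
The derivative of $\Theta(x,\gamma(x))$ at $0$ is $P_{11}\ne0$. Hence $l\le C(v^m/l^2+l^2)$, which gives $l\le Cv^{m/3}=o(v)$. Subintervals of admissible intervals are admissible, so the restriction $l\le v/2$ loses nothing. With Lemma 3, we obtain $v-\varphi(v)\asymp v^{m/3}$. ∎

Cases 1 and 3 together cover generic cubic pitchforks. For these, the cost is logarithmic exactly when one of the two contributions to the cubic coefficient is destabilizing.

## IV. Imaginary Eigenvalues in the Plane

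Now let $Df(0)=J$, the rotation through a right angle, and write $z=(x,y)$. Define $\nu\ge2$ by requiring $z\cdot f(z)$ to vanish to order exactly $\nu+1$.

The Poincaré–Lyapunov procedure [14, Ch. 4] corrects $|z|^2$ toward a first integral, one degree at a time, starting in degree $\nu+1$. It meets an obstruction unless the origin is a center. Under Assumption 1, it therefore gives an odd integer $m\ge\max\{3,\nu\}$ and a polynomial $F$ with

$$F=|z|^2+O(|z|^{\nu+1}),\qquad -\nabla F\cdot f\asymp|z|^{m+1}.\tag{5}$$

We have $m=3$ exactly when the first Lyapunov coefficient is nonzero. Set
$$\alpha=\frac{3m-\nu-2}{2}.$$

### A. Upper Bound

**Proposition 4.** There is a CPA function $W$ with $O(h^{-\alpha})$ regions such that, outside the hole, $\nabla W\ne0$ and $\nabla W\cdot f\le-c|\nabla W||z|^m$ on each region.

*Proof.* For small $s$, the curve $F=s^2$ is strictly convex. By the implicit function theorem, its point with outer normal $\mathbf n(\theta)=(\cos\theta,\sin\theta)$ has the form
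$$z(\theta,s)=s\,\mathbf n(\theta)+s^\nu Z(\theta,s),$$
with $Z$ analytic. Thus $|\partial_s^2z|\le Cs^{\nu-2}$. By (5), $\mathbf n(\theta)\cdot f(z(\theta,s))\le-cs^m$.

Fix a small $\delta>0$. Put $s_0=2\rho$ and $s_{i+1}=s_i-\delta s_i^{1+(m-\nu)/2}$, stopping when $s_i\le h/2$. Let $K_i$ be the polygon circumscribed about $F=s_i^2$ with $N_i=\lceil s_i^{1-m}/\delta\rceil$ equally spaced normals. For every $\theta$, the face of $K_i$ with outer normal $\mathbf n(\theta)$ lies within $C\delta s_i^m$ of $z(\theta,s_i)$. Since $s_i-s_{i+1}\ge\delta s_i^{m/2}$, the polygons are strictly nested.

On the ring between $K_i$ and $K_{i+1}$, let the graph of $W$ consist of the lateral facets of
$$\operatorname{conv}\bigl((K_i\times\{s_i\})\cup(K_{i+1}\times\{s_{i+1}\})\bigr).$$
Let $W$ be constant on the last polygon, which lies in the hole.

The ring has at most $N_i+N_{i+1}$ regions. Each is the convex hull of two faces with a common normal $\mathbf n(\theta)$, and its gradient is a positive multiple of $\mathbf n(\theta)$. Every point of the region lies within
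$$C\delta s_i^m+Cs_i^{\nu-2}(s_i-s_{i+1})^2\le C\delta s_i^m$$
of the arc $z(\theta,[s_{i+1},s_i])$. Since $f$ is Lipschitz, the required inequality holds for small $\delta$.

Radii between $s$ and $2s$ account for $O(s^{-(m-\nu)/2})$ rings, each with $O(s^{1-m})$ regions. Summing over dyadic scales gives $O(h^{-\alpha})$. ∎

### B. Lower Bound

We show that every level curve is nearly tangent to the flow in many regions, and that each region can serve only a short range of radii.

**Proposition 5.** $M(h)\ge ch^{-\alpha}$.

*Proof.* Let $V$ be a certificate with $n$ regions. Orbits near the origin have nonzero curvature, so they meet edges at isolated times. Thus $V$ decreases strictly along orbits outside the hole. Put
$$r=8h,\qquad \varepsilon=r^{m-1},\qquad \kappa=r^{\nu-1}.$$

*Step 1: Rescaling.* Write $z=rw$ and $\hat f(w)=f(rw)/r=Jw+O(r)$. Let $(s,\theta)$ be polar coordinates for $w$. We work in $\frac14\le s\le4$, which is outside the hole. There $\hat f$ is a positive multiple of $Jw+\chi w$, where

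$$\chi=\frac{w\cdot\hat f}{Jw\cdot\hat f}=\kappa\bigl(s^{\nu-1}S(\theta)+O(r)\bigr)\quad\text{in }C^2.\tag{6}$$

Here $S$ is a nonzero trigonometric polynomial. Choose the origin of $\theta$ and a small fixed $\delta$ so that $S\ne0$ on $[-3\delta,3\delta]$.

For $|\theta|\le\delta$, let $\xi(w)$ be the radius at which the local orbit through $w$ crosses $\theta=0$. Then $\xi=s+O(r)$ in $C^1$. Let $\Omega=\{\frac12\le\xi\le2,\ |\theta|\le\delta\}$. By (5), the return map $\Pi$ to the ray $\theta=0$ satisfies $0<\xi-\Pi(\xi)\le C\varepsilon$.

*Step 2: Level curves.* For $t\in[1,\frac32]$, consider the level set of $V$ in $\Omega$ through $(\xi,\theta)=(t,0)$. Since $V$ is continuous and strictly monotone along orbits, this set is the graph of a continuous function $\theta(\xi)$. Its domain is closed, and is a neighborhood of each $\xi\in(\frac12,2)$ with $|\theta(\xi)|<\delta$. Let $\mathcal L_t$ be the polygonal arc over the maximal interval $[t,t']$ in this domain.

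The arc cannot contain two points of one orbit. Therefore $\Pi(t')<t$, and $t'-t\le C\varepsilon$. It follows that the arc ends on $|\theta|=\delta$ and has length at least $\delta/2$.

For a region with unit gradient direction $g$, put $\psi=g\cdot\hat f/|\hat f|$. Along a level segment, $\xi$ changes at rate $|\nabla\xi||\psi|$ per unit length. Since $\xi$ is monotone on $\mathcal L_t$,

$$\int_{\mathcal L_t}|\psi|\le C\varepsilon.\tag{7}$$

For a large constant $K$, the part of $\mathcal L_t$ with $|\psi|\le K\varepsilon$ thus has length at least $\delta/4$. Call a region *tight at $t$* if its $\psi$ satisfies this bound at some point of $\mathcal L_t$ in the region.

*Step 3: Curved isoclines.* The vector $g$ of a tight region is nearly radial at a point of $\Omega$. Choose Cartesian coordinates $(X,Y)$ whose $X$-axis is parallel to $g$ and has angle $\theta_g\in[-2\delta,2\delta]$. The rectangle $[\frac14,3]\times[-1,1]$ contains $\Omega$, and on it $|\psi|\asymp|Y-\chi X|$.

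By (6) and the implicit function theorem, the zero set of $\psi$ in this rectangle is a graph $Y=k(X)$, with
$$k(X)=\kappa\bigl(X^\nu S(\theta_g)+O(r)\bigr)\quad\text{in }C^2.$$
Consequently, uniformly over tight regions,

$$|\psi|\asymp|Y-k(X)|,\qquad |k'|\le1,\qquad |k''|\ge c\kappa.\tag{8}$$

*Step 4: Double counting.* The part of $\mathcal L_t$ in a tight region lies on a line $X=\text{const}$. If its length is $l$, it contributes at least $cl^2$ to (7). Summing over tight regions gives $\sum l\ge\delta/4$ and $\sum l^2\le C\varepsilon$. By Cauchy–Schwarz, at least $c/\varepsilon$ regions are tight at every $t$.

Now fix a region with $e$ edges. A point $w$ witnessing tightness lies within vertical distance $C\varepsilon$ of the graph of $k$. This graph misses the interior of the region, where $\psi<0$. Hence the vertical segment from $w$ to the graph meets an edge.

If that edge is vertical, it determines $X$. Otherwise it lies on a line $Y=\ell(X)$, and $|\ell(X)-k(X)|\le C\varepsilon$. By (8), this confines $X$ to at most two intervals of length $C\sqrt{\varepsilon/\kappa}$. Thus $w$ lies in one of $2e$ discs of radius $C\sqrt{\varepsilon/\kappa}$.

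Since $|t-\xi(w)|\le C\varepsilon$, the values of $t$ at which the region is tight are covered by intervals of total length $Ce\sqrt{\varepsilon/\kappa}$. Integrating over $t$ and using Lemma 2 gives
$$c/\varepsilon\le Cn\sqrt{\varepsilon/\kappa}.$$
Therefore $n\ge c\kappa^{1/2}\varepsilon^{-3/2}=cr^{-\alpha}$. ∎

**Theorem 2.** Under Assumption 1, suppose $p=2$ and $Df(0)$ has eigenvalues $\pm i\omega\ne0$. Then
$$M(h)\asymp h^{-(3m-\nu-2)/2}.$$
In the generic case $m=3$, $\nu=2$, the order is $h^{-5/2}$.

*Proof.* Combine Lemma 1 with Propositions 4 and 5. ∎

**Corollary 1.** Under Assumption 1, suppose $p=2$ and $Df(0)$ is not nilpotent. Then $M(h)$ has order $1$, $\log\log(1/h)$, $\log(1/h)$, or $h^{-\alpha}$ for a rational $\alpha>0$. All four laws occur.

*Proof.* If $Df(0)$ is Hurwitz, then $M(h)$ is bounded [4]. Theorems 1 and 2 cover the remaining cases. The table in Section II gives an example of each law. ∎

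**Remark 1.** The test in [1] requires strict decrease only in the interiors of regions. Propositions 1 and 5 use nothing more. In each unbounded case of Corollary 1, no ReLU network therefore passes that test without a hole, even in exact arithmetic.

## V. Higher Dimensions

### A. Worst-Case Orders

**Theorem 3.** Let $p\ge2$ and let Assumption 1 hold. In each case below, suppose all other eigenvalues of $Df(0)$ have negative real part.

1. Suppose zero is a simple eigenvalue and the center manifold equation vanishes to order $m$. Then $M(h)=O(\log(1/h))$ if $m=3$, and $M(h)=O(h^{1-m/3})$ if $m\ge5$.
2. Suppose $\pm i\omega\ne0$ is a simple pair and the first Lyapunov coefficient is nonzero. Then $M(h)=O(h^{-5/2})$.

Each order is attained in every dimension $p\ge2$.

*Proof.* Write $\dot x=P$, $\dot y=Q$, where $x$ contains the critical coordinates and $Df(0)$ is block diagonal with stable block $B$. A Hurwitz matrix admits a polyhedral norm $\|y\|=\max_i g_i\cdot y$ such that $g_i\cdot By\le-c\|y\|$ whenever $g_i$ attains the maximum [8].

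We apply Lemma 1 with
$$\pi=\|\bar\eta\|-w(x),\qquad \bar\eta=y-\bar\gamma(x),$$
where $\bar\gamma$ is a CPA interpolant of a function $\gamma$ specified below. Put $\eta=y-\gamma(x)$. We choose $K$ large, then $\delta$ small, then $\rho$ small. Terms $o(1)$ tend to zero with $\rho$.

*Case 1.* Let $Q(x,\gamma(x))=0$, and write $P=-\mu(x)+\tilde P\eta$ and $Q=\tilde Q\eta$. Then $\tilde P(0)=0$ and $\tilde Q(0)=B$. The nullcline approximates the center manifold to order $O(x^{m+1})$, so $\mu(x)\sim cx^m$ with $c>0$ [12, Sec. 8.1].

Let $a(x)=-\tilde P\tilde Q^{-1}$, evaluated at $(x,\gamma(x))$, and put
$$\Phi=x+\int_0^x a\gamma'+a(x)\eta.$$
Then $\nabla\Phi=(1,a)+O(|\eta|)$ and $P+aQ=-\mu+O(|\eta|^2)$.

Starting at $x_0=\rho$, use knots $x_{i+1}=x_i-l_i$, where $l_i=\delta x_i^{m/3}$. Stop below $h/2$ and reflect the knots to $x<0$. Let $\bar\gamma$ interpolate $\gamma$, and let $w$ interpolate the values $Kl_i^2$.

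Subdivide each slab by the facet cones of $\|\bar\eta\|$ and by $\pi=0$. Truncate at $\|\bar\eta\|=C\rho$, with $C$ large enough to cover $\mathcal B$. All vertices lie on knot hyperplanes. Triangulate this complex without new vertices, and let $W$ interpolate $\Phi$.

Consider a slab in $x>0$ of length $l$. There $|\eta-\bar\eta|\le Cl^2$ and $|w'|\le1$. Outside the tube, $\|\bar\eta\|\ge cKl^2$, so
$$\nabla\pi\cdot f\le-c\|\bar\eta\|+Cl^2+Cx^m<0.$$

An inner simplex has diameter $O(l)$. Its edges within the knot hyperplanes span the $y$-space, and their directions come from a fixed finite set. Hence $\nabla_yW=\nabla_y\Phi+O(l)$. An edge crossing the slab then gives the same estimate for the $x$-derivative. Since $|\eta|\le CKl^2$ and $|f|\le C(x^m+|\eta|)$,
$$\nabla W\cdot f\le-\mu/2+CKl^3<0.$$

The half $x<0$ is symmetric. In the central slab, the tube lies in the hole. Points of that slab outside the hole have $\|\bar\eta\|\ge ch$, so the estimate for $\pi$ still gives decrease. The number of regions is $O\bigl(\int_h^\rho x^{-m/3}\,dx\bigr)$.

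*Case 2.* Normalize the critical block to $J$, and let $\gamma$ be the quadratic part of the center manifold. Then
$$\dot\eta=B\eta+o(1)|\eta|+O(|x|^3).$$
The planar field $f_c(x)=P(x,\gamma(x))$ has $m=3$. Take $W(x)$ from Proposition 4 for $f_c$.

Put $R=\max\{|x|,h\}$. Use a shape-regular graded triangulation of the $x$-square with local mesh size $\asymp\delta R$. Let $\bar\gamma$ and $w$ interpolate $\gamma$ and $K\delta(|x|^2+h^2)$ on it.

A point in the tube and outside the hole has $\|x\|_\infty\ge h$ and $P=f_c+O(K\delta|x|^3)$. The margin in Proposition 4 therefore makes $W$ decrease there.

For the outer regions, note that
$$\bar\gamma-\gamma=O(\delta^2R^2),\qquad D\bar\gamma-D\gamma=O(\delta R),\qquad \nabla w=K\delta\bigl(2x+O(\delta R)\bigr).$$
Using $x\cdot Jx=0$ and $\|\bar\eta\|\ge cK\delta R^2$, we obtain
$$\nabla\pi\cdot f\le-c\|\bar\eta\|+C(\delta+K\delta^2+\rho)R^2<0.$$
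On each region of $W$, the quantity $R$ varies by a bounded factor, so the region meets $O(1)$ mesh triangles. The common refinement has $O(h^{-5/2})$ regions.

*Sharpness.* Append decoupled equations $\dot y_i=-y_i$ to the planar examples of Proposition 3 and Theorem 2. For odd $m\ge5$, the planar system $\dot x=xy-x^3-x^m$, $\dot y=-y+x^2$ serves. A certificate restricts to the invariant plane without gaining regions: take limits of the sections of its regions by generic parallel planes. The planar lower bounds then apply. ∎

### B. A Gap Theorem

The doubly logarithmic law is the slowest possible unbounded growth for polynomial systems with rational data, whatever their Jacobian.

**Theorem 4.** Let $f$ be a polynomial vector field on $\mathbb R^p$ with rational coefficients, and let $\rho$ be rational. Either $M(h)$ is bounded, or $M(h)\ge c\log\log(1/h)$ for all small $h$.

*Proof.* Suppose $M$ is unbounded, and let $V$ be an $h$-certificate with $n$ regions. Let $\ell_1,\dots,\ell_k$, with $k\le n$, be its distinct affine pieces. By [16], there is a family $\mathcal S$ of index sets with
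$$V=\max_{S\in\mathcal S}\min_{i\in S}\ell_i\quad\text{on }\mathcal B.$$
Fix $\mathcal S$ and let the coefficients $\theta\in\mathbb R^{(p+1)k}$ of the pieces vary. Call the resulting function $V_\theta$.

Let $E(\theta,t)$ assert that the $\ell_i$ are distinct and that the following holds. Take any $\mathbf x\in\mathcal B$ with $\|\mathbf x\|_\infty\ge t$, and any $\mathbf x'\in\mathcal B$ at which the $\ell_i$ have distinct values. Then the piece $\ell_i$ equal to $V_\theta$ on an initial part of the segment from $\mathbf x$ to $\mathbf x'$ satisfies $\nabla\ell_i\cdot f(\mathbf x)<0$.

This piece is determined by the lexicographic order of the pairs $(\ell_i(\mathbf x),\ell_i(\mathbf x'))$. Thus $E$ has $2p$ universal variables. Its integer polynomials have degrees and coefficients bounded in terms of $f$ and $\rho$.

The given certificate satisfies $E(\theta,h)$. Conversely, $E(\theta,t)$ implies that $V_\theta$ decreases on each cell in $\mathcal B$ of the arrangement $\{\ell_i=\ell_j\}$. There are at most $n!$ cells, so Lemma 1 gives $M(t)\le4p\,n!$. Since $M$ is monotone and unbounded,
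$$t_*=\inf\{t>0:\exists\theta\ E(\theta,t)\}\in(0,h].$$

We use quantifier elimination in the following form [17, Thm. 14.16]. Suppose a formula has one free variable, quantifier blocks of sizes $k_1,k_2$, degrees at most $d\ge2$, and coefficients of at most $\tau$ bits. Then it has a quantifier-free equivalent whose integer coefficients have at most $\tau d^{O(k_1k_2)}$ bits.

It follows that $t_*$ is a root of a nonzero integer polynomial with coefficients of at most $2^{Cn}$ bits. Cauchy's root bound gives $h\ge t_*\ge2^{-2^{Cn}-1}$. Hence $n\ge c\log\log(1/h)$. ∎

The system $\dot x=y^2-x^3$, $\dot y=-y+x^2$ shows that this bound cannot be improved.

## VI. Conclusion and Future Work

We determined the cost of shrinking the excluded hole at every asymptotically stable planar analytic equilibrium with non-nilpotent Jacobian. A cubic pitchfork costs at most logarithmically many regions, while a generic Hopf point costs order $h^{-5/2}$. In the unbounded cases, no network architecture or numerical precision removes the need for a hole.

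Three questions remain open. The first is the planar nilpotent case, including a zero Jacobian. The second is a system-by-system classification for $p\ge3$, where Theorem 3 gives only worst-case orders. The third is whether networks of fixed depth can attain our upper bounds when all their activation patterns are counted.
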